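# Upsampling from Low Discrepancy Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that act on implicit neural representations can sample their input along a low discrepancy sequence, downsample by truncating the sequence, and upsample by interpolation. We ask whether such a sequence can be as good for upsampling as the best unconstrained point set, and show that it can in every dimension $d$. We construct a sequence with star discrepancy $O((\log N)^d/N)$ whose every prefix supports a local linear upsampling layer with the optimal order of uniform error for mixed Hölder–Zygmund smoothness, including the logarithmic factor. On functions of bounded Hardy–Krause variation the layer has $L^1$ error $O((\log N)^{2d-2}/N)$. No scrambling of the Sobol' sequence has this property. Indeed, the best linear $L^1$ error from a binary $(0,m,2)$-net is $2^{\Theta(\sqrt{\log N})}/N$, whereas some $(2,m,2)$-nets attain $O((\log N)^2/N)$.

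## 1 Introduction

The INR-Net of Wang and Golland [19] evaluates an implicit neural representation (INR) on a low discrepancy sequence and computes its layers by quasi-Monte Carlo (QMC) integration. In a multi-scale architecture, the first $N$ points have two jobs. They are the nodes of an equal-weight quadrature rule, and they hold the data from which features are upsampled. The upsampled features are integrated again, so their variation matters as well as their accuracy. Specifying an interpolator with controlled variation is left open in [19, Appendix B.1].

The standard tools for these jobs are incompatible. Nearest neighbor upsampling, used in [19], has error at least $cN^{-1/d}$ even on coordinate functions. Sparse grids do far better, but they place a fraction of order $1/\log N$ of their points on one axis-parallel hyperplane. A low discrepancy set has only $O((\log N)^d)$ points on such a hyperplane, so it cannot even contain a sparse grid of useful size.

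We show that a single sequence can do both jobs. The sparse grid formula is an identity at each query point separately, so its univariate nodes may depend on every coordinate of the query. This freedom lets us break the long lines of a sparse grid into groups of bounded size and spread the groups evenly. We call the result a *staggered sequence*.

Our contributions are:

- A low discrepancy sequence whose every prefix is order-optimal for uniform recovery, among all point sets and all decoders.
- A local linear interpolator on each prefix that increases variation by at most a power of $\log N$.
- Upper and lower bounds showing that the best perfectly stratified planar nets lose a factor $2^{\Theta(\sqrt{\log N})}$ in linear upsampling.
- Planar nets with four points per box that are order-optimal for discrepancy and uniform recovery at once.

## 2 Related Work

**Sparse grids.** Smolyak's formula [18] and its combination form [11] are the classical methods for recovery under mixed smoothness. Käßemodel, Pozharska and Ullrich [14] recently proved their optimality in the uniform norm in every dimension. Sparse grids corrected by digital nets are optimal for mixed Sobolev classes in $L^p$ [10, 13]. Those point sets contain a sparse grid and so do not have low discrepancy.

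**Recovery from QMC points.** A single rank-1 lattice loses half of the convergence rate to aliasing [5]. Multiple lattices [12] and multiple shifts of one lattice [6, 9] repair this in Korobov spaces of smoothness $s$, giving uniform error $O(N^{-s+1/2+\epsilon})$ through Fourier reconstruction. We also use multiple shifts. Ours share coordinates in a prescribed pattern, which gives a local formula, the exact optimal order on Hölder–Zygmund classes, and control of variation, for every prefix of one sequence.

**Borrowed techniques.** Our tie-breaking argument is the generic deformation used for monomial ideals by Bayer, Peeva and Sturmfels [3]. Walsh analysis of shifted nets is standard [7], and the discrepancy of unions of randomly shifted digital point sets is studied in [8]. Our completion lemma is close to the description of binary nets by Bilyk and Feldheim [4]. The doubling in our lower bound resembles the minimum distance argument for product codes.

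## 3 Principles of Staggered Sequences

### 3.1 Preliminaries

Let $\Omega=[0,1)^d$ with $d\ge2$, and fix a power of two $r\ge1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $r$. The star discrepancy of an $N$-point set is
$$D^*(X)=\sup_{y\in[0,1]^d}\left|\frac{\#(X\cap[0,y))}{N}-\operatorname{vol}[0,y)\right|.$$

**Bounded variation.** Let $V$ consist of the functions $f(x)=\mu([0,x])$, where $\mu$ is a finite signed measure on $\Omega$, with $\|f\|_V=|\mu|(\Omega)$. These are the right-continuous functions of bounded Hardy–Krause variation, and the norm is equivalent to $|f(0)|+V_{HK}(f)$ [1].

**Mixed smoothness.** Let $0<s\le r$, and let $\Delta^r_{h,i}$ be the $r$th difference with step $h$ in variable $i$. For continuous $f$ on $[0,1]^d$, let $\|f\|_{H^s}$ be the least constant such that
$$\Big|\Big(\prod_{i\in e}\Delta^r_{h_i,i}\Big)f(x)\Big|\le\|f\|_{H^s}\prod_{i\in e}|h_i|^s$$
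for all $e\subseteq\{1,\dots,d\}$, whenever the left side is defined. For $s<r$ this is the mixed Hölder–Zygmund norm.

### 3.2 Numerical Integration

Section 4 defines the staggered sequence, which is random. Write $X_N$ for its first $N$ points.

**Property 1 (Low Discrepancy).** *For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$D^*(X_N)\lesssim\log(2/\delta)\,\frac{(\log N)^d}{N}\qquad\text{for all }N\ge2.$$

This is the order of the classical bounds for the Halton and Sobol' sequences. Appendix B.2 gives the proof. In outline, a prefix contains $O((\log N)^d)$ shifted nets. The number of points that each places in a box has variance $O((\log N)^{d-1})$, and each net depends on only boundedly many others, so their errors largely cancel.

### 3.3 Upsampling

**Property 2 (Optimal Upsampling).** *For every realization of the sequence and every $N\ge2$, there is a linear map $U_N$, using only the values of $f$ on $X_N$, with the following properties.*

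*(a) Each $U_Nf(x)$ combines $O((\log N)^{d-1})$ samples with bounded weights.*

*(b) For all $0<s\le r$,*
$$\|f-U_Nf\|_\infty\lesssim N^{-s}(\log N)^{(d-1)(s+1)}\|f\|_{H^s}.$$

*(c) For all $f\in V$,*
$$\|f-U_Nf\|_1\lesssim\frac{(\log N)^{2d-2}}{N}\|f\|_V,\qquad\|U_Nf\|_V\lesssim(\log N)^{d-1}\|f\|_V.$$

*(d) One can also require $U_Nf=f$ on $X_N$, if the last exponent $d-1$ is replaced by $2d-1$.*

For $s<r$, the order in (b) cannot be improved by any $N$ points and any decoder, linear or not (Appendix A). Low discrepancy therefore costs only a constant factor in uniform recovery. Appendix B.1 gives the proof.

Together, the two properties control a multi-scale block. Suppose that we downsample to $N$ points, upsample to $M\ge N$ points, and integrate against a kernel $G\in V$. On the event of Property 1, with $\delta$ fixed, part (c) and the Koksma–Hlawka inequality give
$$\Big|\frac1M\sum_{z\in X_M}G(z)\,U_Nf(z)-\int_\Omega Gf\Big|\lesssim\Big(\frac{(\log N)^{2d-2}}{N}+\frac{(\log N)^{d-1}(\log M)^d}{M}\Big)\|G\|_V\|f\|_V.$$

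## 4 Design of Staggered Sequences

### 4.1 The Upsampling Layer

Let $I_a(y)$ be the half-open dyadic interval of length $2^{-a}$ containing $y$. For $\alpha\in\mathbb N_0^d$, the dyadic box $R_\alpha(x)=\prod_iI_{\alpha_i}(x_i)$ has *shape* $\alpha$ and *level* $|\alpha|=\sum_i\alpha_i$. Let $\Sigma_n$ be the set of shapes of level $n\ge1$.

A *cluster* is a tuple $\sigma=(\alpha^1,\dots,\alpha^d)\in\Sigma_n^d$ whose *base* $\gamma=(\alpha^1_1,\dots,\alpha^d_d)$ satisfies
$$|\gamma|>n-d,\qquad\alpha^i\ge\gamma\ \text{ coordinatewise for every }i.\tag{1}$$
Since $|\alpha^i-\gamma|<d$, each shape belongs to $O(1)$ clusters. Every $(\alpha,\dots,\alpha)$ is a cluster, so there are $\asymp n^{d-1}$ clusters.

A *node system* assigns to each side $I$ of each level $n$ box a set of $r$ points in $I$ with spacing $|I|/r$. Different boxes may make unrelated choices, even if they have a side in common. Given $x\in\Omega$ and a univariate function $\varphi$, interpolate $\varphi$ by a polynomial of degree less than $r$ at the nodes of the $i$th side of $R_\alpha(x)$. Let $L^x_{i,\alpha}\varphi$ be the value of that polynomial at $x_i$. The layer is
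$$A_nf(x)=\sum_{\text{clusters }\sigma}c_\sigma\,\big(L^x_{1,\alpha^1}\otimes\dots\otimes L^x_{d,\alpha^d}\big)f,\tag{2}$$
with the explicit integers $c_\sigma$ of Lemma 1.

For $d=2$ and $r=1$, a node system is a choice of one point $z(R)$ in each level $n$ box $R$. Writing $z(R_{(a,n-a)}(x))=(\xi_a,\eta_a)$, the layer is an alternating sum along a staircase:
$$A_nf(x)=\sum_{a=0}^nf(\xi_a,\eta_a)-\sum_{a=1}^nf(\xi_{a-1},\eta_a).\tag{3}$$
We call the nodes in the first sum *pure* and those in the second *mixed*.

### 4.2 The Sequence

A $(t,m,d)$-net consists of $2^m$ points with exactly $2^t$ in every dyadic box of level $m-t$. Let $\oplus$ denote binary addition without carries. For a constant $t=t(d)$, the first $2^{n+t}$ Sobol' points form a $(t,n+t,d)$-net $\Lambda_n$. They are dyadic rationals and form a group under $\oplus$ [7, 15].

**Algorithm 1 (Staggered sequence).** For each stage $n=1,2,\dots$:

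1. For each $\alpha\in\Sigma_n$, draw $u^\alpha$ uniformly from $R_\alpha(0)$, independently of all other draws.
2. For each cluster $\sigma$ with base $\gamma$, set $u^\sigma=(u^{\alpha^1}_1,\dots,u^{\alpha^d}_d)$ and
$$H_\gamma=\prod_{i=1}^d\big\{v_i\oplus(j2^{-\gamma_i}/r):v\in\Lambda_n\cap R_\gamma(0),\ 0\le j<r\big\}.$$
3. For each cluster, take one $h\in H_\gamma$ from each coset of $\Lambda_n$ that meets $H_\gamma$. Append the *run* $\Lambda_n\oplus h\oplus u^\sigma$ in Sobol' order.

Since $|H_\gamma|\le(r2^{t+d-1})^d$, stage $n$ has $\asymp n^{d-1}$ runs and $\asymp n^{d-1}2^n$ points.

## 5 Analysis

We now ask whether a better upsampling layer would have sufficed on the usual points.

**Digital nets.** The following is a Walsh analogue of the lattice obstruction in [5]. It covers the first $2^m$ Sobol' points under any linear scrambling and digital shift.

**Property 3 (Aliasing).** *If $X$ is a coset of a $\oplus$-group with $N=2^m$ elements, then every decoder from $X$ has worst-case $L^1$ error at least $1/(8\sqrt N)$ on the unit ball of $V$.*

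**General nets.** Nested scrambling [16] destroys the group structure, but a second obstruction remains. Define the best linear error from $X$ by
$$\operatorname{err}(X)=\inf_{\phi_z\in L^1}\ \sup_{\|f\|_V\le1}\Big\|f-\sum_{z\in X}f(z)\phi_z\Big\|_1.$$

**Property 4 (Cost of Perfect Stratification).** *There are absolute constants $c,C>0$ such that the following hold for all large $m$, with $N=2^m$.*

*(a) Every $(0,m,2)$-net has $\operatorname{err}(X)\ge c\,2^{\sqrt m}/(\sqrt m\,N)$.*

*(b) Some $(0,m,2)$-net has $\operatorname{err}(X)\le2^{C\sqrt m}/N$.*

*(c) Some $(2,m,2)$-net supports a layer satisfying Property 2(a)–(c) with $d=2$ and $r=1$. In particular, $\operatorname{err}(X)\le Cm^2/N$.*

The loss in (a) exceeds every power of $\log N$. It applies to scrambled Sobol' points in every dimension, because their first two coordinates form a $(0,m,2)$-net: restrict to functions of those coordinates and average the output over the others.

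The nets in (c) have discrepancy $O(\log N/N)$, which is optimal by Schmidt's theorem [17]. They are also optimal for uniform recovery in $H^s$ for $0<s<1$. Appendices B.3–B.5 prove Properties 3 and 4.

## 6 Discussion and Limitations

**Scope.** The results are asymptotic, the constants grow rapidly with $d$, and we report no experiments. The layer produces discontinuous piecewise polynomials. Our function classes exclude jumps along oblique edges, and we do not analyze how activations change variation.

**Open cases.** We do not claim that the logarithmic exponents in Property 2(c) and (d) are optimal. Property 4(a) concerns linear layers only. We do not know whether Property 4(c) holds with $t=1$, or whether it has an analogue for exact nets with bounded $t$ when $d\ge3$.

## 7 Conclusion

One sequence can provide both the classical QMC integration rate and the optimal uniform upsampling rate at every truncation length. The construction lets small groups of points share coordinates. Perfectly stratified planar nets forbid this sharing, and their linear upsampling error exceeds $1/N$ by more than any power of $\log N$.

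## Appendix

## A Background

**Variation.** Every $f\in V$ is a mixture of orthant indicators, $f=\int\mathbb 1_{[y,1)}\,d\mu(y)$. It follows that $\|f\|_\infty\le\|f\|_V$, that $\|fg\|_V\le\|f\|_V\|g\|_V$, and that the QMC error is at most $2^dD^*(X)\|f\|_V$. The indicator of a half-open box has norm at most $2^d$.

We use the following known results.

- **Nets** [15, Chapter 4]. For fixed $t$, a $(t,m,d)$-net has $2^mD^*=O(m^{d-1})$. The first $M\ge2$ points of a digitally shifted Sobol' sequence have $MD^*=O((\log M)^d)$, uniformly in the shift.
- **Whitney's inequality** [20]. A continuous function $\varphi$ on a closed interval is uniformly within $C_r\sup_{x,h}|\Delta_h^r\varphi(x)|$ of a polynomial of degree less than $r$.
- **Recovery lower bound** [14, Theorem 1]. For $s>0$, every decoder using $N$ prescribed samples has worst-case uniform error at least $c_{d,s}N^{-s}(\log N)^{(d-1)(s+1)}$ on the unit ball of the periodic mixed Hölder–Zygmund space. For $s<r$, this space embeds in our $H^s$.
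- **Local lemma** [2, Chapter 5]. Consider finitely many events determined by independent variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none occurs. This is the general local lemma with weights equal to twice the probabilities.

## B Proofs

### B.1 Proof of Property 2 (Optimal Upsampling)

**Definition 1.** A *partial cluster* is defined like a cluster, except that entries may be blank, written $\alpha^i=*$. For a blank entry we set $\gamma_i=0$ and drop the condition $\alpha^i\ge\gamma$.

There are $O(n^{d-1})$ partial clusters, since $n-d<|\gamma|\le n$ and each base admits $O(1)$ of them.

**Lemma 1.** *There are integers $c_\sigma,b_\sigma$, bounded by $2^d$ in absolute value, such that for all linear functionals $D_i$ and $L_{i,\alpha}$, with $L_{i,*}=0$,*
$$\bigotimes_iD_i-\sum_{\text{clusters}}c_\sigma\bigotimes_iL_{i,\alpha^i}=\sum_{\text{partial clusters}}b_\sigma\bigotimes_i(D_i-L_{i,\alpha^i}).\tag{4}$$

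**Proof.** Let $K=|\Sigma_n|$. For each $i$, list $\Sigma_n$ in order of nondecreasing $i$th coordinate, breaking ties arbitrarily. Let $\rho_i(\alpha)\in\{1,\dots,K\}$ be the position of $\alpha$, and let $\rho=(\rho_1,\dots,\rho_d)$. Write $L_{i,j}$ for the functional at position $j$, and set $L_{i,0}=0$ and $L_{i,K+1}=D_i$.

For $\ell\in\{0,\dots,K+1\}^d$, let $\chi(\ell)=1$ if $\ell\le\rho(\alpha)$ for some $\alpha$, and $\chi(\ell)=0$ otherwise. Let $g(\ell)=1-\chi(\ell)$ if all $\ell_i\ge1$, and $g(\ell)=0$ otherwise.

The tensors $T_\ell=\bigotimes_i(L_{i,\ell_i}-L_{i,\ell_i-1})$, for $\ell\in\{1,\dots,K+1\}^d$, sum to $\bigotimes_iD_i$. Summation by parts in each coordinate gives
$$\sum_\ell\chi(\ell)T_\ell=\sum_{\ell\in\{1,\dots,K\}^d}c_\ell\bigotimes_iL_{i,\ell_i},\qquad c_\ell=\sum_{\epsilon\in\{0,1\}^d}(-1)^{|\epsilon|}\chi(\ell+\epsilon),$$
$$\sum_\ell g(\ell)T_\ell=\sum_{\ell\in\{0,\dots,K\}^d}b_\ell\bigotimes_i(D_i-L_{i,\ell_i}),\qquad b_\ell=\sum_{\epsilon\in\{0,1\}^d}(-1)^{d-|\epsilon|}g(\ell+\epsilon).$$
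Identify $\ell$ with the tuple $\sigma$ given by $\rho_i(\alpha^i)=\ell_i$, reading position $0$ as a blank. It remains to verify (1) when $c_\ell\ne0$ or $b_\ell\ne0$.

First, $\chi(\ell+\mathbf 1)=0$, since otherwise $\chi=1$ and $g=0$ throughout $\ell+\{0,1\}^d$. If $|\gamma|\le n-d$, some $\alpha\in\Sigma_n$ satisfies $\alpha\ge\gamma+\mathbf 1$. Then $\rho(\alpha)\ge\ell+\mathbf 1$, a contradiction.

Second, fix $i$ with $\ell_i\ge1$, and pair the terms of the nonzero coefficient along direction $i$. For some $\epsilon$ with $\epsilon_i=0$, the function $\chi$ equals $1$ at $\ell+\epsilon$ and drops to $0$ when the $i$th coordinate increases by one. Hence some $\alpha$ has $\rho(\alpha)\ge\ell$ and $\rho_i(\alpha)=\ell_i$. The equality forces $\alpha=\alpha^i$, and the inequality gives $\alpha^i\ge\gamma$. $\square$

**Lemma 2.** *For every node system, $A_nf(x)$ is a sum of $O(n^{d-1})$ samples with bounded weights, and*
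$$\|f-A_nf\|_\infty\lesssim n^{d-1}2^{-sn}\|f\|_{H^s},$$
$$\|f-A_nf\|_1\lesssim n^{d-1}2^{-n}\|f\|_V,\qquad\|A_nf\|_V\lesssim n^{d-1}\|f\|_V.$$

**Proof.** Each Lagrange basis polynomial is bounded by $r^{r-1}$ on its interval, which gives the first claim. For each fixed $x$, apply (4) with $L_{i,\alpha}=L^x_{i,\alpha}$ and with $D_i$ the evaluation at $x_i$.

For a nonblank entry, $D_i-L^x_{i,\alpha^i}$ is a functional of norm $O(1)$, supported in $I_{\gamma_i}(x_i)$, that annihilates polynomials of degree less than $r$. It commutes with differences in the other variables. Applying Whitney's inequality in each nonblank variable in turn bounds the term of $\sigma$ by $O(2^{-s|\gamma|})\|f\|_{H^s}$. Since $|\gamma|>n-d$, the uniform bound follows.

Now let $f=\mathbb 1_{[y,1)}$ and $\varphi_i=\mathbb 1_{[y_i,1)}$. The term of $\sigma$ is
$$F_\sigma(x)=b_\sigma\prod_i\big(\varphi_i(x_i)-L^x_{i,\alpha^i}\varphi_i\big).$$
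A nonblank factor vanishes unless $y_i\in I_{\gamma_i}(x_i)$. Thus $F_\sigma$ is bounded and supported in $R_\gamma(y)$, and $\|F_\sigma\|_1\lesssim2^{-n}$.

Split $R_\gamma(y)$ into $O(1)$ boxes of shape $\gamma+(d-1)\mathbf 1$. This shape dominates every nonblank $\alpha^i$, so the nodes are constant on each piece. There the $i$th factor is a step function minus a bounded polynomial in $x_i$ of degree less than $r$. Hence $\|F_\sigma\|_V\lesssim1$.

Summing over $\sigma$ proves the last two bounds for orthant indicators. Since $A_n$ uses finitely many samples, it commutes with integration against $d\mu(y)$, and the bounds extend to $V$. $\square$

**Lemma 3.** *For a suitable node system, stage $n$ contains every point sampled by $A_n$.*

**Proof.** For each box $R$ of shape $\alpha\in\Sigma_n$, choose $\lambda(R)\in\Lambda_n\cap R$. Give its $i$th side the nodes
$$\lambda(R)_i\oplus(j2^{-\alpha_i}/r)\oplus u^\alpha_i,\qquad0\le j<r.$$
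They lie in that side and have the required spacing.

Fix $x$ and a cluster $\sigma$, and put $\lambda^i=\lambda(R_{\alpha^i}(x))$. Every $\lambda^i$ lies in $R_\gamma(x)$ by (1), so $\lambda^1\oplus\lambda^i\in\Lambda_n\cap R_\gamma(0)$. Each point sampled by the term of $\sigma$ in (2) therefore equals $\lambda^1\oplus h\oplus u^\sigma$ for some $h\in H_\gamma$. $\square$

**Proof of Property 2.** Let $n$ be the last stage completed within $X_N$, and set $U_N=A_n$. For the boundedly many $N$ before stage 1 ends, use the zero map. Since $N\asymp n^{d-1}2^n$, Lemmas 2 and 3 give (a)–(c).

For (d), choose disjoint half-open boxes $Q_z\ni z$, of volume at most $n^{-d}2^{-n}$, around the distinct points of $X_N$. Use the map
$$A_nf+\sum_z(f-A_nf)(z)\,\mathbb 1_{Q_z}.$$
It interpolates, and it preserves (a) and (b). A box of level greater than $n-d$ contains $O(1)$ points from each of the $O(n^d)$ runs in stages up to $n+1$. The description of $F_\sigma$ therefore gives
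$$\sum_z|(f-A_nf)(z)|\lesssim n^{2d-1}\|f\|_V.$$
This bounds both the variation and the $L^1$ norm of the correction as required. $\square$

### B.2 Proof of Property 1 (Low Discrepancy)

**Lemma 4.** *For a box $B=[0,y)$ and a run of stage $n$, let $Z=\#(\text{run}\cap B)-2^{n+t}\operatorname{vol}B$. Then $|Z|\lesssim n^{d-1}$, $\mathbb EZ=0$ and $\mathbb EZ^2\lesssim n^{d-1}$.*

**Proof.** A run is a net, which gives the first bound.

The shift $u^\sigma$ is uniform on $R_\gamma(0)$, and $\Lambda_n$ meets all boxes of shape $\gamma$ equally often. Adding an independent uniform element of $\Lambda_n$ to $h\oplus u^\sigma$ thus makes the shift uniform on $\Omega$, without changing the run as a set. Hence $\mathbb EZ=0$. Parseval's identity for the Walsh system gives
$$\mathbb EZ^2=4^{n+t}\sum_{k\in\Lambda_n^\perp\setminus\{0\}}|\widehat{\mathbb 1_B}(k)|^2,$$
where $\Lambda_n^\perp$ indexes the Walsh functions equal to $1$ on $\Lambda_n$.

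Let $\beta_i$ be the number of binary digits of $k_i$, with $\beta_i=0$ for $k_i=0$. If $k_i\ne0$, its Walsh function takes opposite constant values on the two halves of each dyadic interval of length $2^{1-\beta_i}$. Therefore $|\widehat{\mathbb 1_B}(k)|\le2^{-|\beta|}$.

The indices with at most $\beta_i$ digits in each coordinate are the characters of the group of leading digits, which has order $2^{|\beta|}$. The image of $\Lambda_n$ in this group has order at least $2^{\min(|\beta|,n)}$. So $\Lambda_n^\perp$ contains no such nonzero index if $|\beta|\le n$, and at most $2^{|\beta|-n}$ otherwise. Thus
$$\mathbb EZ^2\le4^{n+t}\sum_{|\beta|>n}2^{|\beta|-n}4^{-|\beta|}\lesssim n^{d-1}.\qquad\square$$

**Proof of Property 1.** Each run shares a variable $u^\alpha$ with $O(1)$ other runs. Color the runs with $O(1)$ colors so that runs of one color use disjoint variables. They are then independent.

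Consider a prefix of complete runs ending in stage $n$, and fix $B$ and a color. There are $O(n^d)$ summands $Z$, each bounded by $O(n^{d-1})$, with total variance $O(n^{2d-1})$. For $\tau\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum Z\Big|>\tau n^d\Big)\le2\exp\Big(-\frac{c\,\tau^2n^{2d}}{(1+\tau)n^{2d-1}}\Big)\le2e^{-c\tau n/2}.$$

Take a union bound over colors, the $O(n^{d-1})$ such prefixes, the $2^{dn}$ nonempty boxes with $y\in2^{-n}\mathbb Z^d$, and all $n\ge1$. The failure probability is at most $\delta$ when $\tau=C\log(2/\delta)$ with $C$ large.

Any other anchored box lies between two grid boxes whose volumes differ by at most $d2^{-n}$. This adds $O(n^{d-1})$ to the counting error. A final incomplete run is an initial segment of a shifted Sobol' sequence and adds $O(n^d)$. Finally, $n\lesssim\log N$. $\square$

### B.3 Proofs of Properties 3 and 4(a)

**Proof of Property 3.** Let $a=\lfloor m/2\rfloor+1$. There are more than $N$ characters $\operatorname{wal}_k(x_1)\operatorname{wal}_l(x_2)$ with $k,l<2^a$, so two agree on the group. Their product is a character with $(k,l)\ne0$ that takes a constant value $\theta=\pm1$ on $X$.

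The function $f=\operatorname{wal}_k(x_1)-\theta\operatorname{wal}_l(x_2)$ vanishes on $X$. It has $\|f\|_1=1$ and $\|f\|_V\le2^{a+2}\le8\sqrt N$. No decoder distinguishes $f$ from $-f$. $\square$

**Proof of Property 4(a).** Suppose that the functions $\phi_z$ achieve worst-case error $\eta/N$. Define the signed measure $\nu_x=\delta_x-\sum_z\phi_z(x)\delta_z$. Testing on the indicator of any half-open box $B$ gives
$$\int|\nu_x(B)|\,dx\le4\eta/N.\tag{5}$$
Shrinking $B$ to a point $z\in X$ gives $\|\phi_z\|_1\le4\eta/N$. Hence
$$\int|\nu_x|(\Omega)\,dx\le1+4\eta.\tag{6}$$

Let $w=\lfloor\sqrt m\rfloor$ and $b=\lceil\log_2(2w)\rceil$. Call $x$ *good* if $R_{(jw+b,\,m-jw)}(x)$ misses $X$ for every $0\le j<w$. These boxes have area $2^{-b}/N$, so the good points have measure at least $1-w2^{-b}\ge1/2$.

Fix a good $x$. For $0\le j\le w$, put $T_j=I_{m-jw}(x_2)$ and $M_j=|\nu_x|([0,1)\times T_j)$. The intervals $T_j$ increase, and $M_0\ge1$.

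For $j<w$, let $I$ range over the dyadic intervals of length $2^{-jw-b}$. By the net property and goodness, each $I\times T_j$ contains at most one atom of $\nu_x$. So $M_j=\sum_I|\nu_x(I\times T_j)|$, and
$$M_{j+1}-M_j\ge\sum_I\big|\nu_x\big(I\times(T_{j+1}\setminus T_j)\big)\big|\ge M_j-\varepsilon_j(x).$$
Here $\varepsilon_j(x)$ is the sum of $|\nu_x(B)|$ over all $N2^{b-w}$ boxes $B$ of shape $(jw+b,\,m-(j+1)w)$.

Iterating $M_{j+1}\ge2M_j-\varepsilon_j$ gives
$$1\le2^{-w}|\nu_x|(\Omega)+\sum_{j<w}2^{-j-1}\varepsilon_j(x).$$
Integrate over the good points and use (5), (6) and $2^b\le4w$. This yields $1/2\le2^{-w}(1+20w\eta)$, so $\eta\ge(2^{w-1}-1)/(20w)$. $\square$

### B.4 Proof of Property 4(c)

**Lemma 5.** *A planar set with at most $M$ points in each level $p$ box extends to a set with exactly $M$ in each.*

**Proof.** Call a level $p$ box *deficient* if it has fewer than $M$ points. If the set has fewer than $M2^p$ points, some box of shape $(0,p)$ is deficient.

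Given a deficient box of shape $(c,p-c)$ with $c<p$, its parent of shape $(c,p-c-1)$ has fewer than $2M$ points. One of the parent's halves of shape $(c+1,p-c-1)$ is therefore deficient. We obtain one deficient box of each shape, with decreasing horizontal sides and increasing vertical sides. Add a new point in their common intersection, and repeat. $\square$

It now suffices to find a node system for (3), with $2^n\asymp N/m$, that places at most four nodes in each box of level $p=m-2$. Let $\kappa=\lceil\log_2(100m)\rceil$ and $n=p-\kappa$.

**Nodes.** Identify a word $W\in\mathbb F_2^p$ with the Hammersley point $(0.W_1\dots W_p,\ 0.W_p\dots W_1)$. Its *checksum* in $\mathbb F_2^\kappa$ records the sum of its letters in each residue class of positions modulo $\kappa$. Any $\kappa$ consecutive letters are determined by the other letters and the checksum.

Choose labels $g_0,\dots,g_n\in\mathbb F_2^\kappa$, and let $P_a$ be the set of words with checksum $g_a$. A box $R$ of shape $(a,n-a)$ prescribes all letters except those at positions $a+1,\dots,a+\kappa$. It therefore contains exactly one point of $P_a$, which we take as $z(R)$.

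A mixed node of index $a$ takes its first coordinate from some $W\in P_{a-1}$ and its second from some $W'\in P_a$. These words agree outside positions $a,\dots,a+\kappa$. Either word leaves two choices for the other.

Name each box of shape $(c,p-c)$ by the unique Hammersley word it contains. The mixed node lies in the box named
$$Y=W_1\dots W_cW'_{c+1}\dots W'_p.$$
We have $Y=W'$ if $c<a$, and $Y=W$ if $c\ge a+\kappa$.

In the remaining case $a\le c<a+\kappa$, call $a$ *active at $c$*. The checksum of $Y$ then agrees with $g_{a-1}$ on the residues of $a+1,\dots,c$, and with $g_a$ on those of $c+1,\dots,a+\kappa-1$. Call these $\kappa-1$ values the *pattern* of $(a,c)$.

**Labels.** Choose the labels independently and uniformly. We avoid two kinds of event:

- Two labels coincide. This has probability $2^{-\kappa}$.
- Two indices active at the same $c$ have patterns that agree on their $\kappa-2$ common residues. At each such residue the patterns read different labels, even when the indices are adjacent. This has probability $2^{2-\kappa}$.

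Each event involves at most four labels, and each label occurs in at most $n+2\kappa^2$ events. For large $m$ we have $4(n+2\kappa^2)2^{2-\kappa}\le1/4$, so the local lemma provides labels avoiding all of them.

**Counting.** Fix $c$ and a box named $Y$. The word $Y$ lies in at most one $P_j$, and the box contains at most one pure node.

An inactive mixed node in the box has either $W'=Y$, $a=j$ and $c<j$, or $W=Y$, $a=j+1$ and $c\ge j+1+\kappa$. These cases exclude each other, and each allows at most two nodes.

The checksum of $Y$ matches the pattern of at most one active index $a$. Given $a$, the word $Y$ determines $W$ outside positions $c+1,\dots,a+\kappa$, and $W'$ outside positions $a,\dots,c$. Each range has length at most $\kappa$, so the checksums determine both words. There is thus at most one active mixed node.

The box contains at most four nodes. Lemma 5 completes the nodes to a $(2,m,2)$-net, and Lemma 2 gives the bounds. $\square$

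### B.5 Proof of Property 4(b)

We replace each node of (3) by a signed combination of points that fit into a $(0,m,2)$-net.

Let $k=\lceil2\sqrt m\rceil$, $n=m-2k$ and $J=\lfloor m/k\rfloor$. Choose the points $z(R)$ independently and uniformly in the level $n$ boxes. Index pure nodes by boxes, and mixed nodes by intersecting pairs of boxes of adjacent shapes. Then $A_nf=\sum_vf(v)\phi_v$ with $\|\phi_v\|_1\le2^{-n}$.

Each $z(R)$ enters at most five nodes. A mixed node is uniform on a level $n-1$ box, and each such box carries four of them. The densities of all nodes therefore sum to the constant $(3n+1)2^n$.

For each node $v$ and each $j\le J$, independently choose a uniform word in $\mathbb F_2^m$ supported on the block of positions $(j-1)k+1,\dots,jk$. Let $\tau_{v,j}$ be its Hammersley point. For $S\subseteq\{1,\dots,J\}$, put $v^S=v\oplus\bigoplus_{j\in S}\tau_{v,j}$.

**Separation.** For distinct pairs $(v,S)$ and $(v',S')$ with $S,S'\ne\emptyset$, and for $0\le c\le m$, consider the event that the two points share a box of shape $(c,m-c)$. The independent variables are the $z(R)$ and the tuples $(\tau_{v,j})_j$. Fix $v$, $S$ and $c$.

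- For nodes $v'$ sharing no variable with $v$, the probabilities sum to at most $2^J(3n+1)2^{n-m}$. Indeed, for each $S'$ the offset is independent of the node and has the same law for every $v'$, so it preserves the constant total density.
- At most ten nodes $v'$ share a variable with $v$, including $v$ itself. In each event some $\tau_{v,j}$ enters exactly one of the two points. Its $2^k$ values move that point to different boxes of shape $(c,m-c)$, so the probability is at most $2^{-k}$.

The events involving a given variable thus have total probability $O(m^24^J2^{-k})=O(m^22^{-\sqrt m})$. Each event involves at most six variables. For large $m$, the local lemma gives an outcome with at most one point $v^S$, $S\ne\emptyset$, in each level $m$ box. Complete these points to a $(0,m,2)$-net by Lemma 5.

**Error.** Define
$$Uf=\sum_v\phi_v\sum_{S\ne\emptyset}(-1)^{|S|+1}f(v^S),\qquad q_v(f)=\sum_S(-1)^{|S|}f(v^S).$$
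Then $U$ samples only the net, and $A_nf-Uf=\sum_vq_v(f)\phi_v$.

Let $B$ have shape $(a,n-a)$. The positions $a+1,\dots,a+2k$ contain a whole block $j$, and $B\oplus\tau_{v,j}=B$ for every $v$. Pairing sets that differ in $j$ gives $q_v(\mathbb 1_B)=0$. By additivity this holds for all boxes of level at most $n$.

The box $B$ contains at most $4^k$ points $v^S$ with $S\ne\emptyset$. It also contains at most $4^k$ nodes, since $v\in B$ implies $v^{\{j\}}\in B$.

Now let $f=\mathbb 1_{[y,1)}$. Apart from its endpoint, $[y_i,1)$ is the disjoint union of the right siblings of those intervals $I_l(y_i)$, $l\ge1$, that are left halves. Consider products of siblings with indices $l_1,l_2$:

- Those with $l_1+l_2\le n$ contribute nothing to $q_v(f)$.
- Those with $l_1+l_2=n+1$ number at most $n$, and each lies in a level $n$ box.
- The rest of the orthant lies in the $n+1$ boxes $R_\alpha(y)$, $\alpha\in\Sigma_n$.

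Hence $\sum_v|q_v(f)|\le2(2n+1)4^k$. Together with Lemma 2, this gives
$$\|f-Uf\|_1\lesssim n4^k2^{-n}=n16^k/N=2^{O(\sqrt m)}/N.$$
Integrating against $d\mu(y)$ extends the bound to the unit ball of $V$. $\square$
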